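# Overidentification in Nonparametric Regression with Two Error-Ridden Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Schennach (2004) identifies a regression function from two measurements of the regressor: one, $z$, has an independent error, and the other has an error with conditional mean zero. Her argument solves three equations for three unknown functions, which suggests that nothing is left to test. We show that the model imposes restrictions at the complex zeros of the characteristic function of $z$. Under moment, full-support and tail conditions, its degree of local overidentification equals the number of zeros due to the regressor plus twice the number due to the error. Zeros are counted in the widest open strip centered on the real axis where the empirical characteristic function has finite variance. Simple zeros yield a bandwidth-free chi-squared test. Under conditions on the zeros, the regression also remains identified with linearly mean-reverting and correlated errors. The same holds with arbitrarily dependent errors that are independent of the regressor, provided the regressor and regression are bounded and $z$ has all exponential moments.

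**Keywords:** Measurement error, Overidentification, Specification test, Characteristic function.

**JEL codes:** C12, C14

# 1 Introduction

## 1.1 Motivation

Schennach (2004) studies the model

$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\qquad z=x^*+\Delta z, \tag{1}$$

where only $(y,x,z)$ is observed. The error $\Delta z$ is independent of $x^*$, while $\Delta x$ and $\Delta y$ merely have conditional mean zero.

If $x^*$, $\Delta x$ and $\Delta z$ were mutually independent, as in Kotlarski (1967) and Li & Vuong (1998), the model would plainly be refutable: a bivariate characteristic function would have to be a product of three univariate ones. In Schennach's model the count comes out even. The density of $z$ and the functions $E[x|z]$ and $E[y|z]$ determine two latent densities and $g$. Do her assumptions leave any overidentifying restrictions, and if so, how many?

We use the notion of Chen & Santos (2018), for whom a model is locally overidentified when its tangent space is a proper subspace of the space of all scores. The codimension is the analogue of the degrees of freedom of the $J$ test in GMM. Under moment, full-support and tail conditions, Theorem 2 shows that it equals

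$$N_\phi+2N_\psi ,$$

where $N_\phi$ and $N_\psi$ count the zeros of the characteristic functions of $x^*$ and $\Delta z$ in a strip determined by the tails of $z$. The count can be zero, positive and finite, or infinite. It is zero in all four simulation designs of Schennach (2004). Yet, under our conditions, if $E[\exp(|z|^{1+\epsilon})]<\infty$ for some $\epsilon>0$, it is zero only when $z$ is normal. We then use the restrictions to build a test and to weaken the identifying assumptions.

Existing tests address other hypotheses. Wilhelm (2019) tests for the presence of measurement error, Hu & Shiu (2021) test for real zeros of a characteristic function, and Snell (2025) tests for classical errors in a linear regression with two measurements. Evdokimov & White (2012) show that identification can survive real zeros.

Several of our ingredients have precedents. Mattner (1993) connects complex zeros with the incompleteness of location families, and finds the normal law exceptional among light-tailed ones. Gassiat, Le Corff & Lehéricy (2022) use complex zeros to identify models with independent errors, and separating convolution factors by their zeros is familiar in blind channel identification (Xu et al. (1995)). Lewbel (2022) and Lewbel, Schennach & Zhang (2024) identify unknown loadings when the latent components are mutually independent. To our knowledge, the restrictions implied by the conditional mean model have not been described before. Proofs are collected in the Appendix.

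## 1.2 Background

For a function $v$ of the observables, write $m_v(\zeta)=E[ve^{i\zeta z}]$. Also let

$$\phi_0(\zeta)=E[e^{i\zeta x^*}],\qquad \phi_1(\zeta)=E[g(x^*)e^{i\zeta x^*}],\qquad \psi(\zeta)=E[e^{i\zeta\Delta z}].$$

Schennach's estimator rests on the identities

$$\phi_0(\xi)=\exp\left(\int_0^\xi\frac{i\,m_x(\zeta)}{m_1(\zeta)}\,d\zeta\right),\qquad \phi_1=\phi_0\,\frac{m_y}{m_1}, \tag{2}$$

with the integral taken along the real axis. When $z$ has exponential moments, the same integral can be taken along a complex path. Two paths that pass on opposite sides of a zero of $m_1$ must give the same value of $\phi_0$. The residue of $im_x/m_1$ at that zero must therefore be an integer, which an arbitrary distribution of $(x,z)$ has no reason to satisfy.

This has an instrumental variables interpretation. Since $m_1=\phi_0\psi$, each zero $\zeta$ of $m_1$ belongs to at least one factor. If $\phi_0(\zeta)=0$, then $E[e^{i\zeta z}|\Delta z]=0$. Thus $e^{i\zeta z}$ is a valid instrument for $z$, although it is a function of $z$. If $\psi(\zeta)=0$, then $E[e^{i\zeta z}|x^*]=0$, and the instrument picks up only measurement error. At a simple zero, the instrumental variables slope of $x$ on $z$ is one in the first case and zero in the second.

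# 2 Testing Procedure

Let $W=(x^*,\Delta z)$. Our first assumption combines Assumptions 1 and 2 of Schennach (2004).

**Assumption 1** The moments $E|x^*|$, $E|\Delta x|$ and $E|y|$ are finite, $x^*$ and $\Delta z$ are independent, and $E[\Delta x|W]=E[\Delta y|W]=0$.

Let $\mathcal P$ be the set of all distributions of $(y,x,z)$ that can arise from (1) under Assumption 1, and let $P$ be the true distribution. Define

$$\lambda=\sup\{\eta\ge0:E[e^{2\eta|z|}]<\infty\},\qquad D=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\lambda\}.$$

The strip $D$ is empty if $\lambda=0$ and is the whole plane if $\lambda=\infty$.

**Assumption 2** $E[(x^2+y^2)e^{2\eta|z|}]<\infty$ for $\eta=0$ and for all $0<\eta<\lambda$.

At a simple zero $\zeta$ of $m_1$ we have $m_z(\zeta)=-im_1'(\zeta)\ne0$. We can thus define the slopes

$$r_v(\zeta)=m_v(\zeta)/m_z(\zeta),\qquad v=x,y.$$

**Theorem 1** *Under Assumptions 1 and 2, the functions $\phi_0,\phi_1,\psi$ are analytic in $D$, where*

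$$m_1=\phi_0\psi,\qquad m_x=-i\phi_0'\psi,\qquad m_y=\phi_1\psi. \tag{3}$$

*At a simple zero $\zeta\in D$ of $m_1$, either $\phi_0(\zeta)=0$ and $r_x(\zeta)=1$, or $\psi(\zeta)=0$ and $r_x(\zeta)=r_y(\zeta)=0$.*

The zeros of $m_1$ avoid the imaginary axis and come in pairs $\zeta,-\bar\zeta$. It is therefore enough to search the right half of $D$. For $v=x,y$, set

$$R_{v,\zeta}=\frac{e^{i\zeta z}}{m_z(\zeta)}\left(v-r_v(\zeta)z-\frac{m_{vz}(\zeta)-r_v(\zeta)m_{z^2}(\zeta)}{m_z(\zeta)}\right). \tag{4}$$

Hats will indicate that expectations are replaced by averages over an iid sample of size $n$.

**Definition 1** Fix a closed bounded rectangle $K\subset D\cap\{\operatorname{Re}\zeta>0\}$. At each zero $\hat\zeta\in K$ of $\hat m_1$, record $\hat r_x(\hat\zeta)-1$ if $\operatorname{Re}\hat r_x(\hat\zeta)>1/2$, and record $\hat r_x(\hat\zeta)$ and $\hat r_y(\hat\zeta)$ otherwise. Let $\hat d$ stack the real and imaginary parts of the recorded numbers. Let $\hat V$ be the sample covariance matrix of the real and imaginary parts of the corresponding $\hat R_{v,\hat\zeta}$. The test statistic is

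$$J_n=n\,\hat d^{\top}\hat V^{-1}\hat d,$$

with $J_n=0$ whenever this is undefined.

The statistic is compared with a chi-squared distribution with $\dim\hat d$ degrees of freedom. It requires no deconvolution, so the smoothness of the latent densities does not affect its rate of convergence.

# 3 Asymptotic Properties

We first linearize the slopes and the model. We then count the restrictions and derive the limiting distribution of $J_n$.

## 3.1 Linearization

The first lemma does not use Assumption 1.

**Lemma 1** *Under Assumption 2, let $\zeta\in D$ be a simple zero of $m_1$. With probability approaching one, $\hat m_1$ has exactly one zero $\hat\zeta$ in a small fixed disc around $\zeta$, and*

$$\hat r_v(\hat\zeta)-r_v(\zeta)=n^{-1}\sum_{j=1}^nR_{v,\zeta}(y_j,x_j,z_j)+o_p(n^{-1/2}),\qquad v=x,y.$$

**Definition 2** A *path* is a family $(P_\theta)_{\theta\ge0}$ with $P_0=P$ that is differentiable in quadratic mean at $0$, with score $s$. It is *regular* if

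$$\limsup_{\theta\to0}E_\theta[(1+x^2+y^2)e^{2\eta|z|}]<\infty$$

for each $\eta$ in Assumption 2. The *tangent space* is the closed span of the scores of regular paths lying in $\mathcal P$. Let $\mathcal N$ be the space of complex-valued, mean-zero $S\in L^2(P)$ orthogonal to it. The *degree of overidentification* is $\dim\mathcal N$, and $P$ is *locally just identified* if this is zero.

Some moment bound on paths is needed, since a negligible amount of distant mass can change any conditional mean. No differentiability is imposed on the latent distributions along a path.

Fix a zero $\zeta\in D$ of $m_1$, and let $\mathcal O$ be the space of germs of analytic functions at $\zeta$. The derivative of (3) with respect to $(\phi_0,\psi,\phi_1)$ is the map $T:\mathcal O^3\to\mathcal O^3$ given by

$$T(u_1,u_2,u_3)=\big(u_1\psi+\phi_0u_2,\;-i(u_1'\psi+\phi_0'u_2),\;u_3\psi+\phi_1u_2\big). \tag{5}$$

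**Definition 3** For polynomials $A,B,C$ and $S=e^{i\zeta z}(A(z)+B(z)x+C(z)y)$, let

$$\Lambda_S(v_1,v_2,v_3)=\big[A(-i\partial)v_1+B(-i\partial)v_2+C(-i\partial)v_3\big](\zeta),$$

where $\partial$ denotes differentiation. Let $\mathcal N_\zeta$ be the space of such $S$ with $\Lambda_S\circ T=0$.

**Lemma 2** *Under Assumptions 1 and 2, let $\phi_0$ and $\psi$ vanish at $\zeta$ to orders $k\ge0$ and $l\ge0$. Then $\dim\mathcal N_\zeta=k+2l$, and every element of $\mathcal N_\zeta$ belongs to $\mathcal N$. If $(k,l)=(1,0)$, then $\mathcal N_\zeta$ is spanned by $R_{x,\zeta}$. If $(k,l)=(0,1)$, it is spanned by $R_{x,\zeta}$ and $R_{y,\zeta}$.*

## 3.2 Regularity Conditions

The next assumption ensures that distinct restrictions remain distinct in $L^2(P)$.

**Assumption 3** The variable $z$ has a density $p$, and $\operatorname{Var}[(x,y)|z]$ is almost surely nonsingular.

To show that there are no further restrictions, we must rule out those coming from limited supports.

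**Assumption 4** (i) The variables $x^*$ and $\Delta z$ have positive densities $f$ and $q$ such that, for every $u\in\mathbb R$,

$$\int \frac{f(w-u)^2}{f(w)}\,dw<\infty,\qquad \int \frac{q(w-u)^2}{q(w)}\,dw<\infty .$$

(ii) Given $W$, the vector $\varepsilon=(\Delta x,\Delta y)$ has a density $f_\varepsilon(e|W)$ bounded below by a positive continuous function of $(x^*,e)$. The eigenvalues of $\operatorname{Var}[\varepsilon|W]$ are bounded away from zero.

Assumption 4 implies Assumption 3. Part (i) holds for normal, Laplace, logistic and Student densities and their finite mixtures. Part (ii) permits heteroskedasticity.

Finally, we need some regularity in the tails. The notation $a\succeq b$, or $b\preceq a$, means that $a\ge Cb$ for some constant $C>0$.

**Assumption 5** One of the following holds.

(a) *Heavy tails.* The function $m_1$ has no real zeros, and $p\succeq\omega^{-2}$ and $E[\omega(z)]<\infty$ for some weight $\omega(z)=(1+|z|)^\gamma\exp(\alpha|z|^\beta)$ with $\gamma,\alpha\ge0$ and $0\le\beta<1$.

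(b) *Exponential tails.* $0<\lambda<\infty$ and $p(z)\succeq e^{-2\lambda|z|}$.

(c) *Light tails.* $E[\exp(|z|^{1+\epsilon})]<\infty$ for some $\epsilon>0$.

In case (a) we have $\lambda=0$, and in case (c) we have $\lambda=\infty$. No rate of decay is imposed on any characteristic function.

## 3.3 Degree of Overidentification

Let $N_\phi$ and $N_\psi$ be the numbers of zeros of $\phi_0$ and $\psi$ in $D$, counted with multiplicity. Then $N=N_\phi+N_\psi$ is the number of zeros of $m_1$ in $D$. Define

$$\mathcal A=\{b\in L^2(p):E[b(z+u)]=0\text{ for almost every }u\in\mathbb R\}.$$

This space measures how far the location family generated by $z$ is from being complete. The argument has two steps.

**Step 1: Reduction to the location family.** Shifting $x^*$ by $u$ and shifting $\Delta z$ by $u$ have the same effect on $z$, but only the first moves $x$. Comparing the two shifts isolates the coefficient of $x$ in any restriction.

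**Lemma 3** *Under Assumptions 1, 2 and 4, there is a linear space $\mathcal T_0$ of scores of regular paths in $\mathcal P$ with the following property. Every mean-zero $S\in L^2(P)$ orthogonal to $\mathcal T_0$ has the form $S=a(z)+b(z)x+c(z)y$, with $b,c\in\mathcal A$ and*

$$E[S|x^*]=0,\qquad E[S|\Delta z]=0,\qquad E[c(z)|x^*]=0. \tag{6}$$

**Step 2: Description of $\mathcal A$.**

**Lemma 4** *Under Assumptions 1, 4 and 5, suppose $N<\infty$. Then $\mathcal A$ is spanned by the $N$ functions $z^je^{i\zeta z}$, where $\zeta\in D$ is a zero of $m_1$ and $j\geq 0$ is less than its multiplicity.*

These two steps lead to the main result.

**Theorem 2** *(i) Under Assumptions 1–3, $\dim\mathcal N\ge N_\phi+2N_\psi$.*

*(ii) Under Assumptions 1–5,*

$$\dim\mathcal N=N_\phi+2N_\psi\in\{0,1,2,\dots,\infty\}.$$

*When this number is finite, $\mathcal N$ is the direct sum of the spaces $\mathcal N_\zeta$ over the zeros of $m_1$ in $D$.*

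Multiple zeros, and zeros shared by $\phi_0$ and $\psi$, are allowed. A zero of $\psi$ counts twice because it restricts both $x$ and $y$.

**Corollary 1** *Let Assumptions 1–5 hold.*

*(i) $P$ is locally just identified if and only if $m_1$ has no zeros in $D$. This always holds in case (a). In case (c) it holds if and only if $z$ is normal.*

*(ii) Suppose $m_1$ has no zeros in $D$, and let samples of size $n$ be drawn from $P_{1/\sqrt n}$. If a sequence of tests has upper limiting rejection probability at most $\alpha$ along every regular path in $\mathcal P$, then the same bound holds along every path.*

Part (ii) is a local statement. Distant alternatives may still be refuted by inequalities, such as the positive definiteness of the function $\phi_0$ in (2).

Theorem 2 also bears on efficiency. The influence functions of two regular asymptotically linear estimators of the same parameter differ by an element of $\mathcal N$. Under Assumptions 1–5, all such estimators are therefore asymptotically equivalent when $N=0$. When $0<N<\infty$, the efficient influence function is the residual from regressing any one of them on the spaces $\mathcal N_\zeta$.

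## 3.4 Asymptotic Distribution of the Test

**Theorem 3** *Let Assumptions 1–3 hold. Suppose $m_1$ has at least one zero in $K$, and that all its zeros in $K$ are simple and interior. Let $n_\phi$ of them belong to $\phi_0$ and $n_\psi$ to $\psi$. Let the sample be drawn from $P_{1/\sqrt n}$ for any path with score $s$, whether or not it lies in $\mathcal P$. Then*

$$J_n\xrightarrow{d}\chi^2_{2n_\phi+4n_\psi}\big(\|\Pi s\|^2\big),$$

*where $\Pi$ is the orthogonal projection onto the sum of the spaces $\mathcal N_\zeta$ and $\mathcal N_{-\bar\zeta}$ over the zeros $\zeta\in K$. The noncentrality is zero under $P$ and along regular paths in $\mathcal P$.*

*If Assumptions 4 and 5 also hold and $K$ contains every zero in the right half of $D$, the noncentrality is the squared distance from $s$ to the tangent space.*

In the last case, the test has nontrivial local power against every direction outside the tangent space.

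# 4 Examples

In Examples 1–3, $\Delta x$ and $\Delta y$ can be any errors satisfying Assumptions 1, 2 and 4(ii).

**Example 1.** In the four simulation designs of Schennach (2004), $x^*$ and $\Delta z$ are each normal or Laplace. Assumption 5(c) holds in the first two designs, and 5(b) holds in the other two. None of the characteristic functions has a zero, so all four designs are locally just identified.

**Example 2.** Keep the Laplace error of her third design, which has variance $1/4$. Give $x^*$ the density

$$f(w)=\big(1+\kappa(w^4-6w^2+3)\big)\frac{e^{-w^2/2}}{\sqrt{2\pi}},\qquad 0<\kappa<1/6.$$

Assumption 5(b) holds with $\lambda=\sqrt2$. The function $\phi_0(\zeta)=(1+\kappa\zeta^4)e^{-\zeta^2/2}$ has four zeros, each with $|\operatorname{Im}\zeta|=(4\kappa)^{-1/4}$. The degree of overidentification is therefore $0$ for $\kappa\le1/16$ and exactly $4$ for $\kappa>1/16$.

**Example 3.** Let $\Delta z$ be normal, and let $x^*$ follow the mixture $\alpha N(0,1)+(1-\alpha)N(\mu,1)$, with $\mu\ne0$ and $0<\alpha<1/2$. The zeros of $m_1$ are

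$$\mu^{-1}\Big((2j+1)\pi-i\ln\frac{\alpha}{1-\alpha}\Big),\qquad j\in\mathbb Z.$$

None is real, so Schennach's identification theorem applies. The degree of overidentification is infinite.

**Example 4.** The slopes can detect a failure of independence even when every error has conditional mean zero. Let $x^*$ be bounded, and suppose all zeros of $\phi_0$ are simple. Let $\Delta z=(1+\theta h(x^*))e$, where $h$ is bounded and $e\sim N(0,\sigma^2)$ is independent of $x^*$. Conditioning on $x^*$ gives

$$m_{z-x}(\zeta)=i\zeta\sigma^2E\big[(1+\theta h(x^*))^2e^{i\zeta z}\big].$$

Hence, at the zero of $m_1$ near a given zero $\zeta$ of $\phi_0$,

$$r_x=1+2\theta\sigma^2\zeta\,\frac{E[h(x^*)e^{i\zeta x^*}]}{\phi_0'(\zeta)}+O(\theta^2).$$

By Lemma 5 in the Appendix, the first-order term vanishes at every zero only if $h(x^*)$ is constant. Any heteroskedasticity of this form therefore moves some slope at first order.

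# 5 Identification under Weaker Assumptions

The restrictions can also be used to identify departures from Assumption 1. Survey errors may revert to the mean (Bound & Krueger (1991)) or be correlated across reports (Ashenfelter & Krueger (1994)). In this section we keep the independence of $x^*$ and $\Delta z$ and the integrability conditions of Assumption 1, and we relax its two conditional mean restrictions.

First consider the linear departures

$$\begin{aligned}E[\Delta x|W]&=\delta(x^*-Ex^*)+\rho_x(\Delta z-E\Delta z),\\ E[\Delta y|W]&=\rho_y(\Delta z-E\Delta z),\end{aligned}\qquad \rho_x<1+\delta. \tag{7}$$

The inequality says that $x$ responds more to the regressor than to the error in $z$.

**Theorem 4** *Let (7) and Assumption 2 hold. Suppose $m_1$ has simple zeros $\zeta_1,\zeta_2\in D$ with $\phi_0(\zeta_1)=0$ and $\psi(\zeta_2)=0$. Then $\delta,\rho_x,\rho_y$, the distribution of $x^*$ and the function $g$ are identified within the class (7). Specifically,*

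$$1+\delta=r_x(\zeta_1),\qquad \rho_x=r_x(\zeta_2),\qquad \rho_y=r_y(\zeta_2),$$

*and the sample slopes estimate these coefficients at rate $n^{-1/2}$. Assumption 1 holds, with the same $x^*$ and $g$, once $x$ and $y$ are replaced by*

$$x^c=Ex+\frac{(x-Ex)-\rho_x(z-Ez)}{1+\delta-\rho_x},\qquad y^c=y-\rho_y\big((z-Ez)-(x^c-Ex)\big).$$

Here and below, $g$ is identified up to a null set of the distribution of $x^*$. Unlike the results of Lewbel (2022) and Lewbel, Schennach & Zhang (2024), Theorem 4 does not require the remaining noise in $x$ to be independent of $W$.

The condition on zeros cannot simply be dropped. Let $A$ and $B$ be independent centered Lévy processes, and let $0\le\rho_x<1+\delta\le1$. Set $x^*=A_1$, $\Delta z=B_1$ and $x=A_{1+\delta}+B_{\rho_x}$, and let $y$ be pure noise. Then (7) holds. But $z-x$ is independent of $x$, so the same data satisfy Assumption 1 with $x$ itself as the regressor.

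For a bounded regressor, the dependence among the errors can be left unspecified.

**Theorem 5** *Consider the class of structures such that:*

*(i) $x^*$ and $g(x^*)$ are bounded, and Assumption 2 holds with $\lambda=\infty$;*

*(ii) $E[\Delta x|W]$ and $E[\Delta y|W]$ are mean-zero functions of $\Delta z$ alone;*

*(iii) $m_{z-x}(\zeta)\ne0$ at every complex zero $\zeta$ of $\psi$.*

*Within this class, $g$ and the distributions of $x^*$ and $\Delta z$ are identified.*

Condition (ii) holds whenever $(\Delta x,\Delta y,\Delta z)$ is independent of $x^*$ and $\Delta x,\Delta y$ are centered, however the three errors depend on one another. Condition (iii) is automatic when $\psi$ has no zeros, as for a normal error.

# 6 Conclusion

Under our regularity conditions, the local testable content of the two-measurement regression model is counted by the complex zeros of one observable characteristic function. Where such zeros exist, they supply instruments that can test the model or identify departures from it.

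Two matters remain open. When there are infinitely many zeros, we show that the degree is infinite, but not that the spaces $\mathcal N_\zeta$ span a dense subspace of $\mathcal N$. Also, Theorem 3 concerns a fixed rectangle and a fixed distribution $P$. Formula (4) suggests that zeros at which $|m_z|$ is small will require large samples, and we have not studied finite-sample performance or the choice of $K$.

# A Proofs

**Proof of Theorem 1.** For $\eta<\lambda$, independence gives

$$E[e^{\pm2\eta x^*}]\,E[e^{\pm2\eta\Delta z}]=E[e^{\pm2\eta z}]<\infty .$$

For $\zeta\in D$, the conditional Jensen inequality gives

$$E|g(x^*)e^{i\zeta x^*}|\;E|e^{i\zeta\Delta z}|\le E|ye^{i\zeta z}|<\infty.$$

Hence $\phi_0,\psi,\phi_1$ are analytic in $D$, and conditioning on $W$ yields (3). At a simple zero of $m_1$, exactly one of $\phi_0$ and $\psi$ vanishes. The values of the slopes follow from (3) and $m_z=-i(\phi_0'\psi+\phi_0\psi')$. ∎

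**Proof of Lemma 1.** By the uniform law of large numbers, $\hat m_1,\hat m_x,\hat m_y$ and their derivatives converge uniformly on compact subsets of $D$. Hurwitz's theorem gives the existence, uniqueness and consistency of $\hat\zeta$.

Write $r=r_v(\zeta)$. Both $\hat m_1(\zeta)$ and $\hat m_{v-rz}(\zeta)$ are averages of centered square-integrable variables. Expanding $\hat m_1(\hat\zeta)=0$ gives

$$i(\hat\zeta-\zeta)=-\hat m_1(\zeta)/m_z(\zeta)+o_p(n^{-1/2}).$$

The result follows on substituting this into

$$\hat m_z(\hat\zeta)\big(\hat r_v(\hat\zeta)-r\big)=\hat m_{v-rz}(\hat\zeta)=\hat m_{v-rz}(\zeta)+i(\hat\zeta-\zeta)\,m_{z(v-rz)}(\zeta)+o_p(n^{-1/2}).\qquad ∎$$

**Proof of Lemma 2.** *Dimension.* Let $t$ be the local coordinate vanishing at $\zeta$. Write $u_1=\phi_0h_1$ and $u_2=\psi h_2$, with $h_1,h_2$ meromorphic. The first two components of $Tu$ are

$$m_1(h_1+h_2),\qquad -i\big(\phi_0'\psi(h_1+h_2)+m_1h_1'\big).$$

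So $Tu=0$ forces $h_1=-h_2$ to be constant, and $\ker T$ is the line spanned by $(\phi_0,-\psi,\phi_1)$.

The same formulas show that $T$ maps

$$X=t^{k+1}\mathcal O\times t^{l+1}\mathcal O\times\mathcal O\quad\text{bijectively onto}\quad Y=t^{k+l+1}\mathcal O\times t^{k+l}\mathcal O\times t^l\mathcal O.$$

Indeed, $u\in X$ means that $h_1,h_2\in t\mathcal O$. Given an element of $Y$, its first component determines $h_1+h_2\in t\mathcal O$. Its second then determines $h_1'\in\mathcal O$, and hence $h_1\in t\mathcal O$. Its third determines $u_3\in\mathcal O$.

The spaces $X$ and $Y$ have codimensions $k+l+2$ and $2k+3l+1$. The induced map $\mathcal O^3/X\to\mathcal O^3/Y$ has a one-dimensional kernel. The range of $T$ therefore has codimension

$$(2k+3l+1)-(k+l+1)=k+2l.$$

A linear functional that annihilates the range vanishes on $Y$. It thus depends on finitely many Taylor coefficients, and equals $\Lambda_S$ for a unique $S$. Hence $\dim\mathcal N_\zeta=k+2l$.

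*Orthogonality.* Let $S\in\mathcal N_\zeta$. It is square integrable by Assumption 2, and

$$E[S]=\Lambda_S(m_1,m_x,m_y)=\Lambda_ST(0,\psi,0)=0.$$

Take a regular path in $\mathcal P$, and fix $\eta$ with $|\operatorname{Im}\zeta|<\eta<\lambda$. For $H=ve^{i\xi z}$, with $v=1,x,y$ and $|\operatorname{Im}\xi|<\eta$,

$$\frac{E_\theta H-EH}{\theta}=\int H\big(\sqrt{dP_\theta}+\sqrt{dP}\big)\,\frac{\sqrt{dP_\theta}-\sqrt{dP}}{\theta}.$$

The factor $H(\sqrt{dP_\theta}+\sqrt{dP})$ is bounded in $L^2$, uniformly in $\xi$, and converges weakly to $2H\sqrt{dP}$. The other factor converges strongly to $s\sqrt{dP}/2$. By Vitali's theorem, $m_{v,\theta}$ is differentiable at $\theta=0$, locally uniformly in $\xi$, with derivative $\dot m_v(\xi)=E[sve^{i\xi z}]$.

Within the strip $|\operatorname{Im}\xi|<\eta$, choose a closed disc $U$ centered at $\zeta$ that contains no other zero of $m_1$. Choose also a curve from $0$ to $\partial U$ that avoids the zeros. For small $\theta$, (3) holds for $P_\theta$ in this strip, and $m_{1,\theta}$ does not vanish on the curve or on $\partial U$. Integrating along them gives (2) for $P_\theta$ at every point of $\partial U$.

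It follows that $\phi_{0,\theta}$, $\psi_\theta=m_{1,\theta}/\phi_{0,\theta}$ and $\phi_{1,\theta}=m_{y,\theta}/\psi_\theta$ are differentiable at $\theta=0$, uniformly on $\partial U$. They are analytic on $U$, so the maximum principle extends this to all of $U$, with derivatives analytic in its interior. Differentiating (3) gives $(\dot m_1,\dot m_x,\dot m_y)=T(\dot\phi_0,\dot\psi,\dot\phi_1)$. Therefore

$$E[Ss]=\Lambda_S(\dot m_1,\dot m_x,\dot m_y)=0.$$

*Simple zeros.* All transforms in this paragraph are evaluated at $\zeta$. If $(k,l)=(0,1)$, then (3) and (4) give

$$m_zR_{x,\zeta}=e^{i\zeta z}(x+i\phi_0'/\phi_0),\qquad m_zR_{y,\zeta}=e^{i\zeta z}(y-\phi_1/\phi_0).$$

Both associated functionals annihilate $Tu(\zeta)=u_2\cdot(\phi_0,-i\phi_0',\phi_1)$. If $(k,l)=(1,0)$, then

$$-m_zR_{x,\zeta}=e^{i\zeta z}(z-x+i\psi'/\psi).$$

Its functional sends $Tu$ to $-iu_1\psi'+i(\psi'/\psi)u_1\psi=0$. The dimension count shows that these functions span. ∎

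**Proof of Lemma 3.** Let $\sigma_1(x^*)$ and $\sigma_2(\Delta z)$ be bounded and centered. Let $\sigma_3(W,\varepsilon)$ be bounded, with $E[\sigma_3|W]=E[\sigma_3\Delta x|W]=0$ and with $E[\sigma_3\Delta y|W]$ a function of $x^*$ alone.

For small $\theta$, multiply the joint distribution of the latent variables by $\prod_j(1+\theta\sigma_j)$. This preserves Assumption 1, with $g$ replaced by $g+\theta E[\sigma_3\Delta y|W]$. The result is a regular path in $\mathcal P$ with score $E[\sigma_1+\sigma_2+\sigma_3|y,x,z]$. Let $\mathcal T_0$ be the linear space of these scores. If $S$ is centered and orthogonal to $\mathcal T_0$, varying $\sigma_1$ and $\sigma_2$ gives the first two equations in (6).

*The form of $S$.* Take $\sigma_3=\chi_1(W)\chi_2(\varepsilon)/f_\varepsilon(\varepsilon|W)$. Here $\chi_1$ is bounded and vanishes for large $|x^*|$, and $\chi_2$ is a second-order partial derivative of a smooth compactly supported function. This choice is admissible by Assumption 4(ii). It gives, for almost every $W$,

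$$\int S\big(g(x^*)+e_2,\,x^*+e_1,\,z\big)\chi_2(e)\,de=0 .$$

For almost every $W$, the function of $e$ multiplying $\chi_2$ is locally integrable. A countable dense family of test functions shows that its second distributional derivatives vanish. Hence $S(\cdot,\cdot,z)$ is affine almost everywhere, for almost every $z$. That is, $S=a(z)+b(z)x+c(z)y$. Since $E[|S|^2|W]\succeq|b(z)|^2+|c(z)|^2$, we have $b,c\in L^2(p)$.

Now let $\chi_1$ depend only on $x^*$, and take a test function $\chi_2$ with $\int\chi_2=\int e_1\chi_2=0$ and $\int e_2\chi_2=1$. Then $E[\chi_1(x^*)c(z)]=0$, which is the third equation in (6).

*Comparison of shifts.* Put

$$\bar S(w,w')=a(w+w')+w\,b(w+w')+g(w)\,c(w+w'),$$

so that $\bar S(W)=E[S|W]$ is square integrable. Fix $u$. By Assumption 4(i) and the Cauchy–Schwarz inequality, the variables $\bar S(x^*+u,\Delta z)$, $\bar S(x^*,\Delta z+u)$, $b(z+u)$ and $c(z+u)$ are integrable. Since $f$ and $q$ are positive, (6) shows that the first two have mean zero and that $E[c(z+u)|x^*]=0$. In particular, $c\in\mathcal A$. Finally,

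$$\bar S(x^*+u,\Delta z)-\bar S(x^*,\Delta z+u)=u\,b(z+u)+\big(g(x^*+u)-g(x^*)\big)c(z+u).$$

The last term is integrable because the others are, and it has conditional mean zero given $x^*$. Thus $uE[b(z+u)]=0$, and $b\in\mathcal A$. ∎

**Proof of Lemma 4.** If $\zeta\in D$ is a zero of $m_1$ of multiplicity $\nu$, then

$$E\big[(z+u)^je^{i\zeta(z+u)}\big]=(-i\partial_\zeta)^j\big[e^{i\zeta u}m_1(\zeta)\big]. \tag{8}$$

This is zero for $j<\nu$. For $j\geq\nu$ it is $e^{i\zeta u}$ times a polynomial of exact degree $j-\nu$. The $N$ listed functions thus lie in $\mathcal A$, and it suffices to prove $\dim\mathcal A\le N$. Let $b\in\mathcal A$.

*Case (a).* We use the weighted Tauberian theorem of Beurling (1938). For the weights $\omega$ in Assumption 5(a), it states that the translates of a function in $L^1(\omega\,dz)$ span a dense subspace if its Fourier transform has no real zeros.

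For continuous compactly supported $h$, put $b_h(z)=\int b(z+w)h(w)\,dw$. Since $b/\omega\in L^2(dz)$ and $\omega$ is submultiplicative, $\int|b(z+w)h(w)|\,dw\preceq\omega(z)$. So $b_h$ defines a bounded functional on $L^1(\omega\,dz)$. By Fubini's theorem, it annihilates every translate of $p$. Hence $b_h=0$ for all $h$, and $b=0$.

*Case (b).* Let $p_1$ be the convolution of $p$ with the standard normal density. Then $p_1(z)\preceq e^{-3\lambda|z|/2}$. Its Fourier transform $F=m_1e^{-\zeta^2/2}$ is bounded and analytic on $D_1=\{|\operatorname{Im}\zeta|\le3\lambda/2\}$.

By the lower bound on $p$, the function $b$ defines a bounded functional on $L^2(e^{2\lambda|z|}dz)$. By Fubini's theorem, it annihilates the translates of $p_1$. The Paley–Wiener theorem identifies this weighted space, through the Fourier transform, with the Hardy space $H^2(D)$. It therefore suffices to show that the closed span $M$ of $\{e^{iu\zeta}F:u\in\mathbb R\}$ has codimension at most $N$ in $H^2(D)$.

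The function $\tau(\zeta)=\tanh(\pi\zeta/(4\lambda))$ maps $D$ conformally onto the unit disc and is bounded on $D_1$. For $\epsilon>0$, shifting the contour in the Fourier inversion formula gives

$$\tau(\zeta)e^{-\epsilon\zeta^2}=\int e^{iu\zeta}h_\epsilon(u)\,du,\qquad |h_\epsilon(u)|\preceq e^{-3\lambda|u|/2}.$$

Multiplication by $e^{iu\zeta}$ preserves $M$ and has norm at most $e^{\lambda|u|}$. So $M$ is invariant under multiplication by $\tau e^{-\epsilon\zeta^2}$ and, by dominated convergence, under multiplication by $\tau$.

The map $G\mapsto\tilde G=(G/\sqrt{\tau'})\circ\tau^{-1}$ is an isomorphism of $H^2(D)$ onto the Hardy space of the disc. By Beurling (1949), every nonzero closed subspace of that space invariant under multiplication by the variable has the form $\Theta H^2$, with $\Theta$ inner. Thus the image of $M$ is $\Theta H^2$, where $\Theta$ divides the inner factor of $\tilde F$.

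The function $\tilde F$ continues analytically across the unit circle away from $\pm1$. Its singular measure is therefore supported on $\{-1,1\}$ (Garnett (1981), Section II.6). A point mass at $1$ would give, for some $C>0$,

$$|F(\xi)|\preceq\exp\big(-Ce^{\pi\xi/(2\lambda)}\big),\qquad \xi\ge0.$$

The variable $w=e^{\pi\zeta/(3\lambda)}$ maps the interior of $D_1$ onto the right half-plane. In this variable, $F$ would be a bounded analytic function that decays faster than every exponential along the positive axis. By the Phragmén–Lindelöf principle, such a function vanishes identically (Titchmarsh (1939), Section 5.8). This contradicts $m_1(0)=1$. A point mass at $-1$ is excluded in the same way.

So $\Theta$ is a Blaschke product with at most $N$ factors, and $M$ has codimension at most $N$.

*Case (c).* The function $m_1$ is entire of finite order. By Hadamard's theorem, $m_1=Le^Q$ for polynomials $L,Q$ with $\deg L=N$, $L(0)=1$ and $Q(0)=0$.

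Marcinkiewicz (1939) proved that an entire function of finite order greater than two is not a characteristic function if the exponent of convergence of its zeros is smaller than its order (see also Lukacs (1970), Section 7.3). Hence $Q=i\mu\zeta-\sigma^2\zeta^2/2$. The symmetry $m_1(-\bar\zeta)=\overline{m_1(\zeta)}$ makes $\mu$ and $\sigma^2$ real, and the Riemann–Lebesgue lemma gives $\sigma^2>0$.

Thus $p=L(i\partial)\varphi$, where $\varphi$ is the $N(\mu,\sigma^2)$ density. The polynomial $p/\varphi$ is strictly positive, because $p$ dominates the positive continuous function $\min(f,1)*q$. Consequently $p\succeq\varphi$, and $b\in L^2(\varphi)$.

The smooth function $B(u)=\int b(z)\varphi(z-u)\,dz$ then solves $L(-i\partial)B=0$, a linear differential equation of order $N$. The map $b\mapsto B$ is injective, by uniqueness of the two-sided Laplace transform. Therefore $\dim\mathcal A\le N$. ∎

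**Proof of Theorem 2.** Call a finite linear combination of the functions $z^je^{i\zeta z}$ an *exponential polynomial*, where $j\ge0$ is arbitrary and $\zeta$ ranges over the zeros of $m_1$ in $D$.

(i) Suppose $a(z)+b(z)x+c(z)y=0$ almost surely, with $a,b,c$ exponential polynomials. Taking the variance given $z$ and using Assumption 3 gives $b=c=0$ almost surely, and then $a=0$. Since $z$ has a density, all their coefficients vanish. The direct sum of the spaces $\mathcal N_\zeta$ therefore embeds in $L^2(P)$, and Lemma 2 gives the bound.

(ii) By (i), we may assume $N<\infty$. Let $S$ be centered and orthogonal to $\mathcal T_0$. By Lemmas 3 and 4, $S=a+bx+cy$ with $b,c$ exponential polynomials. Assumption 2 then gives $a=S-bx-cy\in L^2(p)$.

The identity $E[\bar S(x^*,\Delta z+u)]=0$ from the proof of Lemma 3 reads

$$E[a(z+u)]=-E\big[x^*b(z+u)+g(x^*)c(z+u)\big].$$

The right side is an exponential polynomial in $u$. By (8), it equals $E[a_0(z+u)]$ for some exponential polynomial $a_0$. Then $a-a_0\in\mathcal A$, so $a$ is an exponential polynomial as well. We can thus write $S=\sum_\zeta S_\zeta$, with each $S_\zeta$ of the form in Definition 3.

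Let $e_w(\xi)=e^{i\xi w}$. Direct calculation from (5) gives

$$\begin{aligned}
\sum_\zeta\Lambda_{S_\zeta}T(0,0,e_w)&=E[c(z)|x^*=w],\\
\sum_\zeta\Lambda_{S_\zeta}T(e_w,0,0)&=E[S|x^*=w]-g(w)E[c(z)|x^*=w],\\
\sum_\zeta\Lambda_{S_\zeta}T(0,e_w,0)&=E[S|\Delta z=w].
\end{aligned}$$

By (6), all three vanish for almost every $w$.

In each of its arguments, $\Lambda_{S_\zeta}T$ is a finite sum $u\mapsto\sum_j\alpha_ju^{(j)}(\zeta)$, whose value at $e_w$ is $e^{i\zeta w}\sum_j\alpha_j(iw)^j$. The functions $w^je^{i\zeta w}$ are linearly independent, so every $\alpha_j$ is zero. Hence $S_\zeta\in\mathcal N_\zeta$. Within the mean-zero functions we have shown

$$\mathcal N\subset\mathcal T_0^\perp\subset\bigoplus_\zeta\mathcal N_\zeta\subset\mathcal N, \tag{9}$$

and Lemma 2 gives the dimension. ∎

**Proof of Corollary 1.** (i) The first claim follows from Theorem 2. In case (a), $D$ is empty. In case (c), the proof of Lemma 4 shows that $N=0$ forces $p$ to be normal, and the converse is immediate.

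(ii) By (9), $\mathcal T_0$ is dense among real mean-zero square-integrable functions. Given a path with score $s$, choose a regular path in $\mathcal P$ whose score $s_0$ satisfies $\|s-s_0\|\le\epsilon$. At $\theta=n^{-1/2}$, the squared $L^2$ distance between the root densities of the two paths is $(\|s-s_0\|^2/4+o(1))/n$. The total variation distance between their $n$-fold products is therefore at most $\epsilon/2+o(1)$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.** Work first under $P$. By Hurwitz's theorem, Theorem 1 and Lemma 1, the zeros of $\hat m_1$ in $K$ match those of $m_1$ and are correctly classified with probability approaching one. Hence

$$\sqrt n\,\hat d=n^{-1/2}\sum_{j=1}^nR(y_j,x_j,z_j)+o_p(1),$$

where $R$ stacks the real and imaginary parts of the relevant $R_{v,\zeta}$.

Conjugation maps $R_{v,\zeta}$ to $R_{v,-\bar\zeta}$. By Lemma 2 and the proof of Theorem 2(i), the $2n_\phi+4n_\psi$ components of $R$ form a basis of the range of $\Pi$. Thus $V=E[RR^{\top}]$ is nonsingular. The uniform law of large numbers and Assumption 2 give $\hat V\xrightarrow{p}V$.

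These statements carry over to $P_{1/\sqrt n}$ by contiguity, and Le Cam's third lemma gives $\sqrt n\,\hat d\xrightarrow{d}N(E[Rs],V)$. The noncentrality is $E[Rs]^{\top}V^{-1}E[Rs]=\|\Pi s\|^2$. The remaining claims follow from Lemma 2 and Theorem 2(ii). ∎

**Proof of Theorem 4.** Conditioning on $W$ as in Theorem 1 gives, for some constants $C_1,C_2$,

$$m_x=-i(1+\delta)\phi_0'\psi-i\rho_x\phi_0\psi'+C_1m_1,\qquad m_y=\phi_1\psi-i\rho_y\phi_0\psi'+C_2m_1 .$$

So, in any structure satisfying (7), $r_x=1+\delta$ at the simple zeros of $m_1$ that belong to $\phi_0$, and $(r_x,r_y)=(\rho_x,\rho_y)$ at those that belong to $\psi$.

Here $r_x$ takes two distinct values. In every observationally equivalent structure, the larger must be $1+\delta$ and the smaller must be $\rho_x$. This identifies $\zeta_2$ as a zero of $\psi$, and hence identifies $\rho_y$. Lemma 1 gives the rate.

Substitution shows that $E[x^c|W]=x^*$ and $E[y^c|W]=g(x^*)$. Formula (2), applied to $(y^c,x^c,z)$, then determines $\phi_0$ and $\phi_1$ near the origin. By analyticity it determines them throughout $D$. ∎

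**Lemma 5** *Let $x^*$ and $h(x^*)$ be bounded. If $G(\zeta)=E[h(x^*)e^{i\zeta x^*}]/\phi_0(\zeta)$ is entire, then $h(x^*)$ is almost surely constant.*

**Proof.** Suppose $|x^*|\le C$. Multiplying numerator and denominator by $e^{\pm iC\zeta}$ shows that $G$ is a quotient of bounded analytic functions in both the upper and the lower half-plane. By Krein's theorem (Levin (1996), Lecture 16), a nonzero entire function with this property has exponential type

$$\max_\pm\ \limsup_{\eta\to\infty}\eta^{-1}\ln|G(\pm i\eta)|.$$

On the imaginary axis, $G$ is a weighted average of $h(x^*)$ with positive weights, so it is bounded there. Thus $G$ has type zero and is bounded on a line. By the Phragmén–Lindelöf principle and Liouville's theorem, it is constant. Uniqueness of the Fourier transform completes the proof. ∎

**Proof of Theorem 5.** By (i) and (ii), there are entire functions $\chi$ and $\psi_1$ such that

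$$m_1=\phi_0\psi,\qquad m_{z-x}=\phi_0\chi,\qquad m_y=\phi_1\psi+\phi_0\psi_1 .$$

By (iii), $\psi$ does not vanish at any common zero of $m_1$ and $m_{z-x}$. These common zeros are therefore exactly the zeros of $\phi_0$, and their multiplicities in $\phi_0$ equal those in $m_1$.

Let tildes denote a second structure in the class with the same observable distribution. Then $\phi_0$ and $\tilde\phi_0$ are entire of order at most one, have the same zeros, and equal one at the origin. Hence $\tilde\phi_0=\phi_0e^{C\zeta}$. Both have derivative $iEx$ at the origin, so $C=0$. It follows that $\tilde\psi=\psi$ and

$$(\phi_1-\tilde\phi_1)\psi=\phi_0(\tilde\psi_1-\psi_1).$$

Since $\psi$ does not vanish at the zeros of $\phi_0$, the ratio $(\phi_1-\tilde\phi_1)/\phi_0$ is entire. By Lemma 5, $g(x^*)-\tilde g(x^*)$ is constant. The constant is zero because both terms have mean $Ey$. ∎

# References

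- ASHENFELTER, O. & KRUEGER, A. B. (1994). Estimates of the economic return to schooling from a new sample of twins. *American Economic Review* **84**, 1157–1173.
- BEURLING, A. (1938). Sur les intégrales de Fourier absolument convergentes et leur application à une transformation fonctionnelle. *Ninth Scandinavian Mathematical Congress*, 345–366.
- BEURLING, A. (1949). On two problems concerning linear transformations in Hilbert space. *Acta Mathematica* **81**, 239–255.
- BOUND, J. & KRUEGER, A. B. (1991). The extent of measurement error in longitudinal earnings data: Do two wrongs make a right? *Journal of Labor Economics* **9**, 1–24.
- CHEN, X. & SANTOS, A. (2018). Overidentification in regular models. *Econometrica* **86**, 1771–1817.
- EVDOKIMOV, K. & WHITE, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* **28**, 925–932.
- GARNETT, J. B. (1981). *Bounded Analytic Functions*. New York: Academic Press.
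- GASSIAT, É., LE CORFF, S. & LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* **50**, 303–323.
- HU, Y. & SHIU, J.-L. (2021). A simple test of completeness in a class of nonparametric specification. Cemmap Working Paper CWP27/21.
- KOTLARSKI, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* **20**, 69–76.
- LEVIN, B. YA. (1996). *Lectures on Entire Functions*. Providence: American Mathematical Society.
- LEWBEL, A. (2022). Kotlarski with a factor loading. *Journal of Econometrics* **229**, 176–179.
- LEWBEL, A., SCHENNACH, S. M. & ZHANG, L. (2024). Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics* **42**, 14–25.
- LI, T. & VUONG, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* **65**, 139–165.
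- LUKACS, E. (1970). *Characteristic Functions*, 2nd ed. London: Griffin.
- MARCINKIEWICZ, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* **44**, 612–618.
- MATTNER, L. (1993). Some incomplete but boundedly complete location families. *Annals of Statistics* **21**, 2158–2162.
- SCHENNACH, S. M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory* **20**, 1046–1093.
- SNELL, A. (2025). OLS estimation when two noisy measures of a regressor are available: Instruments, tests and pitfalls. Edinburgh School of Economics Discussion Paper 321.
- TITCHMARSH, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford: Oxford University Press.
- WILHELM, D. (2019). Testing for the presence of measurement error. Cemmap Working Paper CWP48/19.
- XU, G., LIU, H., TONG, L. & KAILATH, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* **43**, 2982–2993.
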